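\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Preemption Cost of Deterministic\\ $\eps$-Clairvoyant Flow Time Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shortest Lower-Bound First (SLF) algorithm is $\lceil 1/\eps\rceil$-competitive for $\eps$-clairvoyant total flow time on a single machine, but it uses Round-Robin with infinitesimal steps. We study what deterministic algorithms can achieve without such steps, for $0<\eps<1$ and processing times $p_j\ge1$. With $\sum_j p_j^{o(1)}$ preemptions, the optimal ratio is $\lfloor1/\eps\rfloor+1$, which exceeds that of SLF by one whenever $1/\eps$ is an integer. For every integer $K>1/\eps$ and every $b>1$, ratio $K$ is achievable with $\sum_j(\log_b p_j+O(1))$ preemptions if and only if $\sum_{i=0}^{K-1}b^{-i/K}\ge1/\eps$.
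\end{abstract}

\section{Introduction}

We study preemptive scheduling of jobs that are released over time on a single machine. The objective is the total flow time, that is, the sum over all jobs of the time from release to completion. In the $\eps$-clairvoyant model \cite{YT17}, the processing time $p_j$ of a job stays hidden until the job has received $(1-\eps)p_j$ units of processing. The job is \emph{unknown} before that moment and \emph{known} from then on.

Gupta, Kaplan, Lindermayr, Schl\"oter, and Yingchareonthawornchai \cite{GKLSY25} proved that SLF is $\lceil1/\eps\rceil$-competitive and that no deterministic algorithm does better. They gave a shorter analysis in \cite{GKLSY26a}, where they single out one feature of SLF as a source of difficulty: it shares the machine among several jobs, and so preempts infinitely often. One might expect that short but positive time slices lose only a little. In this note we show that they can lose an additive one, and we determine how many preemptions each integer ratio requires.

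Throughout, $0<\eps<1$ is fixed and known, and all processing times are at least $1$. An algorithm runs at most one job at a time, and it \emph{preempts} whenever it stops running an unfinished job. For a nondecreasing function $f\ge0$, an algorithm has \emph{budget} $f$ if it makes at most $\sum_j f(p_j)$ preemptions on every instance. Preemptions saved on one job may be spent on another.

\begin{theorem}\label{thm:jump}
Every deterministic $\eps$-clairvoyant algorithm with a budget $f(p)=p^{o(1)}$ has competitive ratio at least $\lfloor1/\eps\rfloor+1$.
\end{theorem}

This improves on the lower bound of \cite{GKLSY25} when $1/\eps$ is an integer. For logarithmic budgets, the trade-off is governed by
\[
\kappa(b):=\frac{\ln b}{-\ln\bigl(1-\eps(1-1/b)\bigr)},\qquad b>1 .
\]
This function tends to $1/\eps$ as $b\to1$ and grows logarithmically as $b\to\infty$.

\begin{theorem}\label{thm:main}
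Let $b>1$.
\begin{enumerate}[(i),nosep]
\item For every constant $C\ge0$, every deterministic $\eps$-clairvoyant algorithm with budget $\log_bp+C$ has competitive ratio at least $\kappa(b)$.
\item There is a deterministic $\lceil\kappa(b)\rceil$-competitive $\eps$-clairvoyant algorithm with budget $\log_bp+6$.
\end{enumerate}
\end{theorem}

For real $c>0$, the definition of $\kappa$ gives
\begin{equation}\label{eq:kappa}
c\ge\kappa(b)\iff 1-b^{-1/c}\le\eps(1-1/b).
\end{equation}
For an integer $c=K$, this says that $\sum_{i=0}^{K-1}b^{-i/K}\ge1/\eps$. If $K\ge2$, this sum decreases strictly from $K$ to $1$ as $b$ grows. Hence the two bounds give an exact threshold for every integer ratio.

\begin{corollary}\label{cor:exact}
For an integer $K>1/\eps$, let $b_K>1$ solve $\sum_{i=0}^{K-1}b_K^{-i/K}=1/\eps$. For $b>1$, a deterministic $K$-competitive $\eps$-clairvoyant algorithm with budget $\log_bp+O(1)$ exists if and only if $b\le b_K$.
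\end{corollary}

Taking $K=\lfloor1/\eps\rfloor+1$ shows that Theorem~\ref{thm:jump} is tight. For example, let $\eps=1/2$. Then SLF has ratio $2$, every deterministic algorithm with a subpolynomial budget has ratio at least $3$, and the threshold for ratio $3$ is $b_3=2+\sqrt5$. For general $b$, the bounds of Theorem~\ref{thm:main} differ by less than one. We do not close this gap for every $b$, and we do not treat randomized algorithms.

The closest earlier result is Balanced MLF \cite{GKLSY26b}, which works in a more general model. In ours, it is $O(1/\eps)$-competitive with $O(\sum_j(1+\log p_j))$ preemptions. Trade-offs between preemptions and the competitive ratio were studied for non-clairvoyant jobs with a common release time in \cite{MPT94,BIL26}. There, logarithmically many preemptions per job give a ratio arbitrarily close to that of Round-Robin. Theorem~\ref{thm:jump} shows that the corresponding statement for SLF is false.

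\subsection{Technical Overview}

\paragraph{An Extra Job from a Small Lead.}
Let $\eps=1/2$, release three jobs, and suppose that their elapsed times satisfy $e_1>e_2\ge e_3$ at some point. Declare each job to be half done. A schedule that ignores job $1$ completes the other two at time $2e_2+2e_3$. The algorithm completes nothing before the later time $e_1+e_2+2e_3$. Thus any lead of the first job leaves the algorithm with three jobs against one. We repeat a general form of this gadget at decreasing scales, as in the deterministic lower bound of \cite{GKLSY25}, and append the stream of short jobs from \cite{MPT94}. To count the preemptions that avoid a lead, we sort the elapsed times at which jobs are interrupted. This sorting idea, like the geometric rotation in our algorithm, is familiar from searching on rays \cite{BCR93,KMSY98}.

\paragraph{Pooled Estimates instead of Round-Robin.}
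SLF raises its lower bounds on several remaining times by running all of the jobs concerned. Our algorithm runs one job and credits the gain to up to $K$ jobs. A single estimate may then exceed the remaining time of its job, but the estimates are valid in total over each \emph{pool} of jobs. Apart from $O(1)$ preemptions per job, every preemption multiplies the product of the estimates by $b$.

\paragraph{Volume above a Threshold.}
We prove local competitiveness through a dual form of the prefix bound of \cite{GKLSY26a}. Instead of the volume of a fixed number of largest jobs, we track the volume above a threshold. We look back to the last step taken above that threshold, a standard device that is also used in \cite{GKLSY26b}. The pools present at that step are not touched afterwards, and they play the role of the frozen jobs of \cite{GKLSY26a}.

\section{The Lower Bounds}

We write $e_j$ and $r_j=p_j-e_j$ for the elapsed and remaining time of job $j$ in the algorithm's schedule. Fix a deterministic algorithm with a budget, fix integers $m>k\ge1$, and let $a:=\eps/(1-\eps)$. The adversary builds an instance and an offline schedule from a sequence of trials.

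\paragraph{Trials.}
A \emph{trial} has a horizon $P$ and a margin $\Delta$, where $m\le\Delta\le P/2$. The adversary releases $m$ jobs, keeps them unknown, and observes the algorithm. At time $u$ after the release, number the jobs so that $e_1\ge\dots\ge e_m$. Let $w:=u-\sum_{j=1}^m e_j$ be the time spent idling or on older jobs. The \emph{lead} is
\[
g:=w+\sum_{j=1}^{k}e_j-a\sum_{j=k+1}^{m-1}e_j .
\]
It is continuous in $u$ and starts at $0$. The observation stops at the first $u\le P$ with $g=\Delta$, and the trial then \emph{succeeds}. If there is no such $u$, the observation stops at $u=P$ and the trial \emph{fails}. In both cases the adversary now sets
\[
p_j:=\frac{e_j}{1-\eps}+\frac{\Delta}{m}\qquad(j=1,\dots,m).
\]
These values are at least $1$, and they are consistent with no job having become known. Their sum is at most $\bar P:=2P/(1-\eps)$.

From the start of the trial, the offline schedule runs jobs $k+1,\dots,m$ if the trial succeeds, and all $m$ jobs if it fails. The trial ends once this work and the observation are both over, so it lasts at most $\bar P$.

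The next two lemmas show that failed trials are expensive for the algorithm, and that this forces a ratio of $m/k$.

\begin{lemma}[Sorting]\label{lem:sorting}
During a failed trial, the number of preemptions is at least
\begin{enumerate}[(i),nosep]
\item $(1-\eps)P/(2m\Delta)-1$, if $k=1$ and $m-1\le1/\eps$;
\item $\log_\mu(P/\Delta)-O(1)$, for every $\mu>1$ with $1-\mu^{-k}\ge\eps(1-\mu^{-(m-1)})$.
\end{enumerate}
The constant in (ii) depends only on $\eps$, $m$ and $\mu$.
\end{lemma}

\begin{lemma}[Stacking]\label{lem:stacking}
Let the algorithm have budget $f(p)=p^{o(1)}$, and let $\delta\in(0,1)$. Suppose that, for all large $P$, every failed trial with horizon $P$ and margin $P^\delta$ contains at least $mf(\bar P)+1$ preemptions. Then the competitive ratio is at least $m/k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Take $k=1$, $m=\lfloor1/\eps\rfloor+1$ and $\delta=1/2$. By Lemma~\ref{lem:sorting}(i), a failed trial contains $\Omega(\sqrt P)$ preemptions. Since $f(\bar P)=P^{o(1)}$, Lemma~\ref{lem:stacking} applies.
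\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By \eqref{eq:kappa}, we have $\kappa(b)>1$. Take any $m,k$ with $1<m/k<\kappa(b)$, so that $1-b^{-k/m}>\eps(1-1/b)$. By continuity, some $\mu$ with $1<\mu<b^{1/m}$ satisfies
\[
1-\mu^{-k}\ge\eps(1-\mu^{-m})\ge\eps(1-\mu^{-(m-1)}).
\]
Choose $\delta>0$ with $(1-\delta)/\ln\mu>m/\ln b$. By Lemma~\ref{lem:sorting}(ii), a failed trial contains at least $(1-\delta)\log_\mu P-O(1)$ preemptions. For large $P$, this exceeds $m(\log_b\bar P+C)+1$. Lemma~\ref{lem:stacking} gives a ratio of at least $m/k$, and $m/k$ can be arbitrarily close to $\kappa(b)$.
\end{proof}

\subsection{Sorting Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sorting}]
A \emph{run} is a maximal interval of the observation in which the algorithm processes one job of the trial. Its \emph{mark} is the elapsed time of that job at the end of the run. Sort the marks as $z_1\le z_2\le\cdots$, and put $z_s:=0$ for $s\le0$. The \emph{rank} of a job is the index of its latest mark. Jobs that have not yet run receive distinct nonpositive ranks. At the end of any run, the jobs have distinct ranks, and a job of rank $s$ has elapsed time $z_s$.

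Let $N$ be the $k$-th largest rank when the observation stops. At that time, $g<\Delta$ gives
\[
P=w+\sum_{j=1}^m e_j<\Delta+(1+a)\sum_{j=k+1}^{m}e_j\le\frac P2+\frac{m\,z_N}{1-\eps}.
\]
Hence
\begin{equation}\label{eq:large}
z_N\ge\frac{(1-\eps)P}{2m},
\end{equation}
and in particular $N\ge1$. There are at least $N$ runs, and no job of the trial completes during the observation. Thus there are at least $N-1$ preemptions.

Fix $q$ with $1\le q\le N$, and consider the first run after which $k$ jobs have rank at least $q$. A run changes only one rank, so the other $m-k$ jobs then have ranks below $q$. Since ranks are distinct, $w\ge0$ and $g<\Delta$, we obtain
\begin{equation}\label{eq:rec}
\sum_{i=0}^{k-1}z_{q+i}-a\sum_{i=1}^{m-1-k}z_{q-i}\le\Delta .
\end{equation}

In case (i), we have $a(m-2)\le1$, so \eqref{eq:rec} gives $z_q\le z_{q-1}+\Delta$. Therefore $z_N\le N\Delta$, and the claim follows from \eqref{eq:large}.

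In case (ii), the assumption on $\mu$ says that $\sum_{i=0}^{k-1}\mu^{-i}\ge\eps\sum_{i=0}^{m-2}\mu^{-i}$. Multiplying by $\mu^{k-1}$ and rearranging gives
\begin{equation}\label{eq:mu}
\sum_{i=0}^{k-1}\mu^{i}\ge a\sum_{i=1}^{m-1-k}\mu^{-i}.
\end{equation}
Multiply \eqref{eq:rec} by $\mu^{-q}$ and sum over $q=1,\dots,N$. The right side is at most $\Delta/(\mu-1)$. On the left side, we bound the coefficient of each $z_s$.
\begin{itemize}[nosep]
\item If $s\ge N$, it has no negative terms. For $s=N$, it is at least $\mu^{-N}$.
\item If $k\le s<N$, all $k$ positive terms are present, so it is nonnegative by \eqref{eq:mu}.
\item If $1\le s<\min\{k,N\}$, it is at least $-am$. These $z_s$ sum to at most $\Delta$, by \eqref{eq:rec} for $q=1$.
\end{itemize}
Hence $\mu^{-N}z_N\le\Delta\,(1/(\mu-1)+am)$. Together with \eqref{eq:large}, this gives $N\ge\log_\mu(P/\Delta)-O(1)$.
\end{proof}

\subsection{Stacking Lemma}

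We first describe the outcome of a successful trial.

\begin{observation}\label{obs:success}
At the end of a successful trial, each of its $m$ jobs has remaining time at least $\Delta/m$ in the algorithm's schedule.
\end{observation}

\begin{proof}
Consider the time $u$ at which the observation stops. The offline schedule needs time
\[
\sum_{j=k+1}^m p_j=(1+a)\sum_{j=k+1}^m e_j+\frac{m-k}{m}\Delta=u-g+ae_m+\frac{m-k}{m}\Delta\le u+ae_m .
\]
So the trial continues for at most $ae_m$ time units. At time $u$, every job of the trial has $r_j=ae_j+\Delta/m\ge ae_m+\Delta/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stacking}]
Fix an integer $R\ge1$, let $P_1$ be large, and put $P_{i+1}:=P_i^{\delta/2}$. In stage $i=1,\dots,R$, the adversary repeats trials with horizon $P_i$ and margin $P_i^\delta$ until one succeeds.

The instance could end after any trial, and the algorithm would behave identically up to that point. So the number of preemptions made by then is at most the total budget of the jobs released by then. Each failed trial exceeds the budget of its own jobs by at least one. The successful trials contribute a budget of at most $F:=Rmf(\bar P_1)$. Hence at most $F=P_1^{o(1)}$ trials fail, and every stage ends.

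For $i<R$, the stages after stage $i$ last at most $(F+R)\bar P_{i+1}=P_i^{\delta/2+o(1)}$ in total, because $P_i$ is a fixed positive power of $P_1$. For large $P_1$, this is at most $P_i^\delta/m-1$. Let $t$ be the end of stage $R$. By Observation~\ref{obs:success}, the algorithm has $Rm$ jobs with remaining time at least $1$ at time $t$. The offline schedule has $Rk$ unfinished jobs.

Now release one job of size $1$ at each of the times $t,t+1,\dots,t+L-1$. The algorithm needs at least one time unit for each of these jobs and for each of the $Rm$ earlier ones. It therefore has at least $Rm+1$ active jobs throughout $[t,t+L)$. The offline schedule runs the new jobs on arrival and its $Rk$ old jobs afterwards. Its total flow time is $(Rk+1)L$ plus a term independent of $L$. Letting $L\to\infty$ gives a ratio of at least $(Rm+1)/(Rk+1)$, which tends to $m/k$ as $R\to\infty$.
\end{proof}

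\section{The Pooled SLF Algorithm}

Fix $b>1$ and let $K:=\lceil\kappa(b)\rceil$. By \eqref{eq:kappa},
\begin{equation}\label{eq:K}
\sum_{i=0}^{K-1}b^{-i/K}\ge\frac1\eps .
\end{equation}

Every active job is either \emph{pooled} or \emph{free}, and the pooled jobs are partitioned into \emph{pools}. Each active job has a \emph{level} $\ell_j$ and an \emph{estimate} $\eta_j$. A pooled job has level $\ell_j:=\max\{1,e_j/(1-\eps)\}$, and the algorithm maintains its estimate. A free job is known, and it has $\ell_j:=p_j$ and $\eta_j:=r_j$. A completed job keeps the level $p_j$.

An arriving job forms a pool of its own, with $\eta_j=1/K$. While there are active jobs, the algorithm computes the smallest estimate $\gamma$ and performs the first of the following \emph{steps} that applies.
\begin{enumerate}
\item \emph{Finish.} If a free job has estimate $\gamma$, run it until it completes or a job arrives.
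\item \emph{Merge.} If two pools each contain a job with estimate $\gamma$, unite them.
\item Otherwise, let $G$ be the pool that contains the estimate $\gamma$, and let $j$ be a job of lowest level in $G$. If necessary, exchange the estimates of $j$ and another job of $G$ so that $\eta_j=\gamma$.
\begin{enumerate}
\item \emph{Detach.} If $j$ is known, remove it from $G$ and make it free.
\item \emph{Lift.} If $j$ is unknown, let $Q$ consist of $K$ active jobs with smallest estimates, including $j$. If fewer than $K$ jobs are active, $Q$ contains all of them. Run $j$, and as its level grows, update $\eta_i\leftarrow\max\{\eta_i,\ell_j/K\}$ for all $i\in Q\cap G$. Stop as soon as one of the following happens:
\begin{enumerate}[label=(L\arabic*),nosep]
\item the product of the estimates in $Q\cap G$ has grown by a factor of $b$;
\item $\ell_j/K$ reaches the estimate of a job in $Q\setminus G$;
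\item $j$ becomes known, or a job arrives.
\end{enumerate}
\end{enumerate}
\end{enumerate}
Merge and Detach take no time. We regard arrivals as happening between steps. For example, $K$ long jobs that arrive together are run in rotation, up to the levels $b^{1/K},b^{2/K},b^{3/K},\dots$

\begin{observation}\label{obs:basic}
Every pooled job satisfies $1\le\ell_j\le K\eta_j$ and $r_j-\eps\ell_j\ge p_j-\ell_j\ge0$. Detaching a job does not change its level.
\end{observation}

\begin{proof}
The bound $\ell_j\le K\eta_j$ holds on arrival and is maintained by lifts. If $j$ receives the estimate $\gamma$ from a job $i$, then $\ell_j\le\ell_i\le K\gamma$, and the estimate of $i$ does not decrease. A pooled job is not run once it is known. Hence $\ell_j\le p_j$, with equality if $j$ is known. Finally, $e_j\le(1-\eps)\ell_j$ gives the bound on $r_j$.
\end{proof}

\section{Analysis}

Let $\ALG(t)$ and $\OPT(t)$ be the sets of active jobs at time $t$ under Pooled SLF and under an optimal schedule that never idles while it has active jobs. Total flow time is the integral of the number of active jobs, so Theorem~\ref{thm:main}(ii) follows from the next two lemmas.

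\begin{lemma}\label{lem:count}
Pooled SLF performs finitely many steps and makes at most $\sum_j(\log_bp_j+6)$ preemptions.
\end{lemma}

\begin{lemma}\label{lem:local}
For all but finitely many times $t$, we have $|\ALG(t)|\le K\,|\OPT(t)|$.
\end{lemma}

For Lemma~\ref{lem:local}, it suffices to consider a time $t$ in the interior of a step. Fix such a time, and regard that step as ending at $t$.

\paragraph{Terminology.}
We write $y^+:=\max\{y,0\}$. At any moment up to $t$, let $O$ be the set of jobs of $\OPT(t)$ that have already arrived, and let $\vol^*_O$ be their total remaining time in the optimal schedule. Let $\vol$ be the total remaining time of the algorithm's active jobs. Both schedules work whenever they can, so $\vol\ge\vol^*_O$, with equality at time $t$. For $\theta>0$, the \emph{volume above $\theta$} is
\[
A_\theta:=\sum_{j\text{ active}}\bigl(r_j-\min\{\eta_j,\theta\}\bigr).
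\]

\begin{lemma}\label{lem:volume}
At the end of every step up to time $t$, and for every $\theta>0$, we have $A_\theta+K\theta|O|\ge\vol^*_O$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Apply Lemma~\ref{lem:volume} at time $t$, with $\theta$ equal to the smallest estimate. This gives $\vol-\theta|\ALG(t)|+K\theta|\OPT(t)|\ge\vol$.
\end{proof}

Lemmas~\ref{lem:count} and~\ref{lem:volume} both rest on a property of pools, which we prove first.

\subsection{Pooling Lemma}

\begin{lemma}[Pooling]\label{lem:pool}
At all times, every nonempty pool $G$ satisfies
\[
\text{(i)}\quad\sum_{i\in G}\eta_i\le\eps\sum_{i\in G}\ell_i
\qquad\text{and}\qquad
\text{(ii)}\quad K\min_{i\in G}\eta_i<b\min_{i\in G}\ell_i .
\]
\end{lemma}

\begin{proof}
Put $x_i:=\log_b\ell_i$ and $h_i:=\log_b(K\eta_i)$. The function
\[
\psi(y):=\frac1K\sum_{q=0}^{K-1}\Bigl(y-\frac qK\Bigr)^+
\]
is convex, nondecreasing, $1$-Lipschitz, and at most $y^+$. We show by induction that, for every real $z$,
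\begin{align}
\sum_{i\in G}(x_i-z)^+&\ge\sum_{i\in G}\psi(h_i-z),\label{eq:inv1}\\
|\{i\in G:x_i>z\}|&\ge\sum_{i\in G}\min\{1,(h_i-z)^+\}.\label{eq:inv2}
\end{align}
Both hold for a new pool, where $x_i=h_i=0$. Merging pools adds their inequalities, and exchanging estimates changes neither side. It remains to consider detaching or lifting a job $j$, where the lift may be stopped at any point. Let $x$ be the value of $x_j$ before the step, which is the smallest such value in $G$.

First let $z\ge x$. Detaching $j$ leaves the left sides unchanged and does not increase the right sides. Suppose that $j$ is lifted from $x$ to $x'$. At most $K$ of the values $h_i$ change, and those that change end at $x'$. Call their increases $d_1,\dots,d_K$, padded with zeros. By (L1), these sum to at most $1$. With $y:=x'-z$, Jensen's inequality shows that the right side of \eqref{eq:inv1} grows by
\[
\sum_{q=1}^K\bigl(\psi(y)-\psi(y-d_q)\bigr)\le K\bigl(\psi(y)-\psi(y-1/K)\bigr)=y^+-(y-1)^+\le y^+ .
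\]
The left side grows by exactly $y^+$. In \eqref{eq:inv2}, nothing changes if $z\ge x'$. Otherwise, the left side grows by $1$ and the right side by at most $\sum_qd_q\le1$.

Now let $z<x$. After the step, every job of the pool has $x_i\ge x$. So the left side of \eqref{eq:inv2} equals $|G|$, and \eqref{eq:inv2} holds. Moving the argument from $x$ down to $z$ increases the left side of \eqref{eq:inv1} by $|G|(x-z)$ and the right side by at most that much. So \eqref{eq:inv1} at $z$ follows from \eqref{eq:inv1} at $x$. This completes the induction.

For (i), integrate \eqref{eq:inv1} against $(\ln b)^2b^z\,dz$. Since $(\ln b)^2\int_{-\infty}^{\infty}(y-z)^+b^z\,dz=b^y$, we obtain
\[
\sum_{i\in G}\ell_i\ge\sum_{i\in G}\eta_i\sum_{q=0}^{K-1}b^{-q/K}\ge\frac1\eps\sum_{i\in G}\eta_i ,
\]
using \eqref{eq:K}. For (ii), take $z=\min_{i\in G}x_i$ in \eqref{eq:inv2}. The left side is at most $|G|-1$, so some $i\in G$ has $h_i<z+1$.
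\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}

Let $n$ be the number of jobs. There are at most $n$ Merge steps and at most $n$ Detach steps. At most $n$ steps end because of an arrival, so there are at most $2n$ Finish steps. At most $n$ lifts end because the job becomes known.

Suppose that a lift ends by (L2) and no job arrives at that moment. Then all estimates are at least $\ell_j/K$, and this value is attained both by $j$ and by a job outside its pool. So the next step is a Finish or a Merge, and there are at most $3n$ such lifts.

It remains to count the lifts that end by (L1). Let $H$ be the sum of $\log_b(K\eta_j)$ over the pooled jobs. It starts at $0$, and each of these lifts increases it by $1$. It decreases only when a job $j$ is detached, and then by less than $\log_bp_j+1$, by Lemma~\ref{lem:pool}(ii). Moreover, $H\le n\log_b\max_jp_j$ at all times, since every value $K\eta_j$ in a pool is a level that some job has reached. Hence there are finitely many steps, and all jobs complete. In the end $H=0$, so at most $\sum_j(\log_bp_j+1)$ lifts end by (L1).

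A preemption can occur only at the end of a lift, or of a Finish step that is interrupted by an arrival. The total is therefore at most $n+n+3n+\sum_j(\log_bp_j+1)$. \qed

\subsection{Proof of Lemma~\ref{lem:volume}}

The \emph{threshold} of a lift is the smallest estimate at its end. The threshold of any other step is the smallest estimate at its start. Lifts do not decrease estimates, so the following two properties hold for a step with threshold $\tau$.
\begin{enumerate}[label=(T\arabic*),nosep]
\item The step changes only a free job with estimate at most $\tau$, or pools that contain such an estimate.
\item After the step, all pooled jobs, and all but at most one free job, have estimate at least $\tau$.
\end{enumerate}
We use induction over the steps. Consider a step $s$ with threshold $\tau$, and assume the lemma for all earlier steps.

\paragraph{Case 1: $\theta\ge\tau$.}
Let $s_0$ be the last step before $s$ with threshold greater than $\theta$. The inequality holds at the end of $s_0$ by induction. If there is no such step, we use the empty state before the first arrival, where it holds trivially. Call a job \emph{old} if it arrived before this moment, and \emph{new} if it arrived between this moment and step $s$.

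By (T2), all estimates in old pools exceed $\theta$. All later steps up to $s$ have threshold at most $\theta$, so by (T1) they do not change these pools. In particular, no pool mixes old and new jobs. An old free job is run only if $r_j\le\theta$, and then its contribution to $A_\theta$ is zero and stays zero. So the contribution of the old jobs to $A_\theta$ does not change.

Each new job $j\in O$ adds $K\theta$ to $K\theta|O|$ and at most $p_j$ to $\vol^*_O$. It therefore suffices to show that, at the end of $s$,
\begin{equation}\label{eq:new}
\sum_{j\text{ new, active}}\bigl(r_j-\min\{\eta_j,\theta\}\bigr)\ge\sum_{j\text{ new}}(p_j-K\theta)^+ .
\end{equation}
If $\theta<1/K$, then by (T1) no step has involved a new job. Each of them contributes $p_j-\theta\ge(p_j-K\theta)^+$, and \eqref{eq:new} holds.

So let $\theta\ge1/K$. We claim that the inequality
\begin{equation}\label{eq:cover}
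\sum_{j\text{ new, active}}(\eta_j-\theta)^+\ge\sum_{j\text{ new}}(\ell_j-K\theta)^+ ,
\end{equation}
taken over the new jobs that have arrived so far, is maintained from the end of $s_0$ to the end of $s$. An arrival adds zero to both sides. Merging pools and exchanging estimates change neither side. Finish and Detach change no level and alter only an estimate that was at most $\theta$, so they preserve \eqref{eq:cover}.

Consider a lift of a job $j$ in a pool $G$, which consists of new jobs. By Observation~\ref{obs:basic}, it starts with $\ell_j\le K\theta$. If it also ends with $\ell_j\le K\theta$, then the right side is unchanged and the left side does not decrease. Otherwise, every job of $Q$ ends with estimate at least $\ell_j/K>\theta$, where for $Q\setminus G$ we use (L2). The threshold of the lift is at most $\theta$, so some job outside $Q$ has estimate at most $\theta$. By the choice of $Q$, it follows that $|Q|=K$ and that all jobs of $Q$ started with estimate at most $\theta$. Thus all $K$ estimates changed, so these jobs lie in $G$ and end with estimate $\ell_j/K$. Both sides of \eqref{eq:cover} grow by $\ell_j-K\theta$, which proves the claim.

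Free jobs have $r_j=\eta_j$, and free and completed jobs have $\ell_j=p_j$. Hence Lemma~\ref{lem:pool}(i) and Observation~\ref{obs:basic} give
\[
\sum_{j\text{ new, active}}(r_j-\eta_j)\ge\sum_{j\text{ new, pooled}}(r_j-\eps\ell_j)\ge\sum_{j\text{ new}}(p_j-\ell_j).
\]
We add this to \eqref{eq:cover}. Since $p_j\ge\ell_j$, we have $(p_j-\ell_j)+(\ell_j-K\theta)^+\ge(p_j-K\theta)^+$, and \eqref{eq:new} follows.

\paragraph{Case 2: $\theta<\tau$.}
Let $\nu$ be the number of active jobs at the end of $s$. If $\nu\le K|O|$, then $A_\theta+K\theta|O|\ge\vol\ge\vol^*_O$. Otherwise $\nu-1\ge K|O|$, because $K$ is an integer. Let $\eta_{\min}$ be the smallest estimate. By (T2), every $y\in(0,\tau]$ satisfies
\[
A_y+Ky|O|=\vol-\min\{\eta_{\min},y\}-(\nu-1-K|O|)\,y .
\]
This is nonincreasing in $y$. So the inequality for $\theta$ follows from the inequality for $\tau$, which holds by Case~1. \qed

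\begin{thebibliography}{GKLSY26b}

\bibitem[BCR93]{BCR93}
R.~Baeza-Yates, J.~Culberson, and G.~Rawlins.
Searching in the plane.
\emph{Information and Computation} 106(2), 1993.

\bibitem[BIL26]{BIL26}
M.~Blue, S.~Im, and A.~Lindermayr.
Learning-augmented online scheduling with parsimonious preemption.
arXiv:2605.23255, 2026.

\bibitem[GKLSY25]{GKLSY25}
A.~Gupta, H.~Kaplan, A.~Lindermayr, J.~Schl\"oter, and S.~Yingchareonthawornchai.
A little clairvoyance is all you need.
\emph{FOCS}, 2025. arXiv:2508.17759.

\bibitem[GKLSY26a]{GKLSY26a}
A.~Gupta, H.~Kaplan, A.~Lindermayr, J.~Schl\"oter, and S.~Yingchareonthawornchai.
A simpler analysis for $\eps$-clairvoyant flow time scheduling.
arXiv:2603.17542, 2026.

\bibitem[GKLSY26b]{GKLSY26b}
A.~Gupta, H.~Kaplan, A.~Lindermayr, J.~Schl\"oter, and S.~Yingchareonthawornchai.
Better late than never: Online flow time scheduling with online estimates.
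arXiv:2609.07402, 2026.

\bibitem[KMSY98]{KMSY98}
M.-Y.~Kao, Y.~Ma, M.~Sipser, and Y.~Yin.
Optimal constructions of hybrid algorithms.
\emph{Journal of Algorithms} 29(1), 1998.

\bibitem[MPT94]{MPT94}
R.~Motwani, S.~Phillips, and E.~Torng.
Nonclairvoyant scheduling.
\emph{Theoretical Computer Science} 130(1), 1994.

\bibitem[YT17]{YT17}
S.~Yingchareonthawornchai and E.~Torng.
Delayed-clairvoyant scheduling.
\emph{MAPSP}, 2017.

\end{thebibliography}

\end{document}
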